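\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bl}{\mathbf{l}}

\begin{document}
\title{Distributed Inference under Unknown Correlation: Optimal Learning Rates with Sparse One-Bit Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed inference over finitely many hypotheses when each agent knows the likelihoods of its own signals, but nobody knows how the signals of different agents are correlated. The correlation may even change with the observed past. For finite signal spaces with positive likelihoods, and under standard identifiability and connectivity assumptions, we determine the best guaranteed learning rate and the best worst-case error exponent. An agent's evidence against a hypothesis can be drawn as a planar region whose area is a relative entropy. The learning rate of the min-rule is the area of the largest such region. We prove that the optimal rate for calibrated (not overconfident) beliefs is the area of their union, which can be nearly $n$ times larger with $n$ agents. We give a synchronous rule that attains both optima using local likelihoods and anonymous one-bit broadcasts. It transmits in at most $f(t)$ of the first $t$ steps, for any prescribed $f$ with $f(t)/\log t\to\infty$. We also prove three converses. No centralized rule has better worst-case guarantees. No calibrated rule that sends $o(t)$ bits learns faster under any single correlation structure, including independence. Finally, if some agent cannot distinguish a hardest pair of hypotheses, then the condition on $f$ is necessary for the optimal error exponent, even with event-triggered messages of unlimited size.
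\end{abstract}

\section{Introduction}
In distributed inference, agents on a network observe private streams of signals and exchange messages in order to identify the hypothesis that generated them. Each agent is typically equipped with a model of its own sensor only. Sensors that watch the same scene share sources of noise, so their signals are dependent, and a joint model is rarely available. Since communication is also expensive, the agents cannot simply pool their raw data.

Two families of learning rules have been analyzed in depth. Let $K_v$ be the relative entropy between the true hypothesis and a false one at agent $v$. Log-linear rules reject the false hypothesis at a weighted average of the numbers $K_v$ \cite{lalitha,nedic}. The min-rule of Mitra, Richards and Sundaram raises the rate to $\max_v K_v$ \cite{minrule}. Mitra, Richards, Bagchi and Sundaram \cite{source} showed that this rate survives polynomially growing gaps between messages and, separately, sufficiently fine adaptive quantization. They use $\max_v K_v$ as the benchmark against which the cost of limited communication is measured.

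Is this the right benchmark? If the signals are known to be independent, as is assumed in \cite{source}, a Bayesian observer attains $\sum_v K_v$. The min-rule, however, never counts the same evidence twice, and so it is a natural candidate for optimality when the dependence is unknown. This leads to the question that we answer here. \textit{How fast can a network learn from marginal likelihoods alone, and how much must it communicate to do so?}

\subsection{Contributions}
We work with finite signal spaces, positive likelihoods, global identifiability, and a common clock. The joint law of the signals at each step, given the past, is arbitrary subject to its marginals. Any rejection rate can be inflated by raising beliefs to a power \cite{scala}, so we compare rates only among \textit{calibrated} beliefs (Definition \ref{def:cal}). We also study the probability of error, which needs no such restriction.

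Our first contribution is a new learning rule (Section \ref{sec:algo}). Each $K_v$ is the area under a curve $\kappa_v$ that agent $v$ can compute. Theorem \ref{thm:main} shows that our rule learns at the middle rate in
\begin{equation}
\max_v\int\kappa_v\;\le\;\int\max_v\kappa_v\;\le\;\sum_v\int\kappa_v .
\label{eq:chain}
\end{equation}
The left side is the rate of the min-rule, and the right side is the rate under known independence. The theorem also gives an explicit error exponent $\bar C$. The rule uses one-bit broadcasts, needs no identifiers or weights, and works on directed time-varying graphs across which messages can travel in bounded time. It meets any budget of $f(t)$ active steps with $f(t)/\log t\to\infty$. It is strictly faster than the min-rule unless one agent dominates all others in the Blackwell order, and the gain can approach a factor of $n$ (Corollary \ref{cor:gain}).

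Our second contribution is to prove that these guarantees are optimal (Section \ref{sec:limits}). By Theorem \ref{thm:converse}, not even a centralized rule can guarantee a larger calibrated rate or error exponent. Moreover, among calibrated rules that send $o(t)$ bits, our rate is optimal under \textit{every} joint law. Thus, agents whose signals happen to be independent, but who do not know this, cannot profit from it with sparse communication. With linear communication they sometimes can (Proposition \ref{prop:dense}).

Our third contribution concerns the amount of communication. Suppose some agent cannot distinguish a hardest pair of hypotheses. Theorem \ref{thm:budget} shows that a budget $f(t)$, imposed on every sample path, then permits the exponent $\bar C$ only if $f(t)/\log t\to\infty$.

Two further results complete the picture. The rate $\max_vK_v$ is optimal if the agents can also be coupled arbitrarily across different time-steps (Proposition \ref{prop:min}). For two hypotheses, a modified log-linear pool of all the signals is exactly minimax for logarithmic loss at every finite time (Proposition \ref{prop:finite}).

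\subsection{Related Work}
Learning from marginal likelihoods goes back to \cite{jad}, and the communication cost of such learning is studied in \cite{source,toghani}. For independent signals, suitably weighted log-linear rules attain the centralized error exponent, and recent work examines the remaining constant factors \cite{huang,scala}; see also \cite{carp}. To our knowledge, the optimal rate and exponent under unknown dependence have not been determined before.

The closest earlier work is by de Oliveira, Ishii and Lin \cite{oil}, who study a single decision based on sources with known marginals. For two states, they show that the least favorable joint law is the Blackwell supremum of the sources; see \cite{blackwell,bertschinger} for this order and its lattice structure. They build robust strategies by assigning binary sub-decisions to individual sources. Parts (i) and (ii) of our Lemma \ref{lem:env} restate this supremum. Part (iii) combines their assignment idea with the classical extremality of comonotone sums \cite{meilijson}. In their one-shot problem, a single source suffices for a binary decision. In our repeated problem this is no longer so. We also treat any finite number of hypotheses, history-dependent correlation, agents that do not know one another's likelihoods, and limits on communication.

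We borrow several other tools. The representation of relative entropy as an area is classical \cite{liese}. Our statistic is in the spirit of Hoeffding's universal test \cite{hoeffding}, and least favorable pairs are central to robust testing \cite{huber}. The proof of Theorem \ref{thm:converse}(ii) uses the blowing-up argument of Shalaby and Papamarcou \cite{shalaby}. Proposition \ref{prop:dense} averages likelihood ratios as in \cite{vovk}, and our broadcasts are beeps in the sense of \cite{beep}.

\section{Model and Problem Formulation}
\textbf{Network Model:} The agents form the set $\mathcal V=\{1,\dots,n\}$ and share a clock. At step $t$ they communicate over a directed graph $(\mathcal V,\mathcal E(t))$. The sequence of graphs does not depend on the signals.

\begin{assumption}[\textbf{Connectivity}]\label{as:conn}
There is an integer $d$ such that, for all $t\ge0$ and $v,i\in\mathcal V$, there are agents $v=v_0,\dots,v_d=i$ with $v_k=v_{k-1}$ or $(v_{k-1},v_k)\in\mathcal E(t+k)$ for each $k$.
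\end{assumption}

A fixed connected undirected graph satisfies this with $d$ equal to its diameter. The agents need not know $d$ or $n$.

\textbf{Observation Model:} The set $\Theta$ contains $m\ge2$ hypotheses, and the true one is $\theta^\star$. At step $t\ge1$, agent $i$ observes a signal $s_{i,t}$ in a finite set $\mathcal S_i$. It knows its likelihoods $l_i(\cdot|\theta)$, $\theta\in\Theta$, all of whose entries are positive. Write $s_t=(s_{i,t})_{i\in\mathcal V}$ and $\bl(\theta)=(l_i(\cdot|\theta))_{i\in\mathcal V}$. A law $\PP$ of the sequence $(s_t)$ is \textit{admissible for $\theta$} if
\begin{equation}
\PP(s_{i,t}=w\mid s_1,\dots,s_{t-1})=l_i(w|\theta)\quad\text{for all } i,t,w.
\label{eq:adm}
\end{equation}
Let $\mathcal P(\theta)$ be the set of these laws. A \textit{coupling} of a tuple of distributions is a joint distribution with those marginals. Repeating any coupling of $\bl(\theta)$ independently over time gives a law in $\mathcal P(\theta)$. Condition \eqref{eq:adm} also allows the coupling to depend on the past.

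Logarithms are natural unless a base is shown, $D(\cdot\|\cdot)$ is relative entropy, and $K_i(\theta,\theta')=D(l_i(\cdot|\theta)\|l_i(\cdot|\theta'))$.

\begin{assumption}[\textbf{Global Identifiability}]\label{as:id}
If $\theta\ne\theta'$, then $K_i(\theta,\theta')>0$ for some agent $i$.
\end{assumption}

\textbf{Learning Rules:} In each step, an agent observes its signal and sends a possibly empty bit string along each outgoing edge. It then receives its incoming strings, and outputs a belief $\mu_{i,t}$ on $\Theta$ and a decision $\hat\theta_{i,t}\in\Theta$. These actions are functions of its signals, its received messages, and a random seed $\xi$. The seed is independent of the signals and may be shared. In our converse results, a rule may depend on the graphs and on the likelihoods of all agents. It may not depend on the joint law.

\begin{definition}[\textbf{Calibration}]\label{def:cal}
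A rule is calibrated if, for every $i$, $\theta$ and $\PP\in\mathcal P(\theta)$,
\[
\limsup_{t\to\infty}\frac1t\log\E_{\PP}\big[1/\mu_{i,t}(\theta)\big]\le0 .
\]
\end{definition}

By Markov's inequality, a calibrated rule satisfies
\begin{equation}
\PP\big(\mu_{i,t}(\theta)\le e^{-Rt}\big)\le e^{-Rt+o(t)},\qquad \PP\in\mathcal P(\theta).
\label{eq:markov}
\end{equation}
In words, a true hypothesis receives an exponentially small belief only with a correspondingly small probability. A Bayesian posterior has this property under the model for which it was computed, since the expectation above is then at most the reciprocal of the prior.

\section{A Distributed Learning Rule Based on Unions of Evidence}
\label{sec:algo}
For distributions $p$ and $q$ on a finite set, with $q$ positive, define
\begin{align}
g(\gamma;p,q)&=\sum_w\min\{p(w),\gamma q(w)\},\quad\gamma\ge0,\\
\kappa(u;p,q)&=\min\{1,e^u\}-g(e^u;p,q),\quad u\in\mathbb R .
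\end{align}
The function $\kappa$ takes values in $[0,1]$, and its integral is $D(p\|q)$ (Lemma \ref{lem:area}). For tuples $\bp=(p_v)$ and $\bq=(q_v)$, put
\begin{equation}
\bar K(\bp,\bq)=\int_{-\infty}^{\infty}\max_{v\in\mathcal V}\kappa(u;p_v,q_v)\,du .
\label{eq:Kbar}
\end{equation}

$\bullet$ \textbf{Belief-Update Strategy:} Let $\hat p_{i,\tau}$ be the empirical distribution of the first $\tau$ signals of agent $i$. Its \textit{evidence region} against $\theta$ is
\[
U_{i,\tau}(\theta)=\{(u,y):0<y\le\kappa(u;\hat p_{i,\tau},l_i(\cdot|\theta))\}.
\]
With $\hat\bp_\tau=(\hat p_{i,\tau})_i$, the union of these regions has area
\[
\Psi_\tau(\theta)=\bar K(\hat\bp_\tau,\bl(\theta)).
\]
Time is divided into stages. In a stage that begins after step $\tau$, each agent computes an estimate $\hat\Psi_i(\theta)$ of $\Psi_\tau(\theta)$. At the end of the stage it adopts the belief
\begin{equation}
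\mu_{i,t}(\theta)=\frac{\exp(-\tau\hat\Psi_i(\theta))}{\sum_{\theta'}\exp(-\tau\hat\Psi_i(\theta'))},
\label{eq:belief}
\end{equation}
and keeps it until the next stage ends. Beliefs start out uniform. The decision $\hat\theta_{i,t}$ is any maximizer of $\mu_{i,t}$.

$\bullet$ \textbf{Communication Strategy:} Fix a budget $f\ge0$ with $f(t)/\log t\to\infty$. For $j\ge0$, epoch $j$ consists of the steps $2^j<t\le2^{j+1}$. Its resolution $r_j$ is the largest $r\in\{1,2,4,\dots\}$ such that
\begin{equation}
2mr^7\le\min\Big\{2^j,\ \inf_{t>2^j}\frac{f(t)}{1+\log_2t}\Big\}.
\label{eq:res}
\end{equation}
If there is no such $r$, the epoch is idle. The right side of \eqref{eq:res} is non-decreasing and unbounded in $j$, and hence so is $r_j$.

An epoch with resolution $r$ is split into $r$ stages of equal length. In each stage the agents use the grid
\[
\Gamma_r=\{(a/r^2,b/r^2):a,b\in\mathbb Z,\ -r^3<a\le r^3,\ 1\le b\le r^2\}.
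\]
They devote $r$ consecutive steps to each pair $(\theta,z)\in\Theta\times\Gamma_r$, in a fixed order. These steps determine whether $z$ lies in some agent's evidence region against $\theta$. This takes $2mr^6$ steps, which fit into the stage by \eqref{eq:res}. The rest of the stage is silent. Algorithm \ref{algo:union}, which we call the \texttt{Union Rule}, gives the details. A \textit{beep} is a broadcast of the single bit $1$, and a listener only needs to detect whether at least one beep arrived.

\begin{algorithm}[t]
\caption{\textbf{(Union Rule)} One stage at agent $i$, with resolution $r$, beginning after step $\tau$}\label{algo:union}
\begin{algorithmic}[1]
\For{$\theta\in\Theta$}
\State Set $\hat\Psi_i(\theta)=0$.
\For{$z\in\Gamma_r$}
\State Mark $z$ if $z\in U_{i,\tau}(\theta)$; otherwise unmark it.
\For{$r$ steps}
\State Beep if $z$ is marked.
\State Mark $z$ if a beep is heard.
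\EndFor
\State If $z$ is marked, add $r^{-4}$ to $\hat\Psi_i(\theta)$.
\EndFor
\EndFor
\State At the end of the stage, update the belief via \eqref{eq:belief}.
\end{algorithmic}
\end{algorithm}

$\bullet$ \textbf{Intuition:} Consider a test of $p$ against $q$ in which the two errors have weights $1$ and $e^u$. The least weighted error is $\min\{1,e^u\}$ without a signal, and $g(e^u;p,q)$ with one. Thus $\kappa(u;p,q)$ is the value of the signal at odds $e^u$. At any given odds, an unfavorable correlation can make all agents redundant except the best one. But the best agent changes with the odds. A rare and conclusive signal is valuable at large $u$, while a frequent and noisy one is valuable near $u=0$. No correlation can make either of them redundant at all odds. Taking a union keeps both contributions and counts their overlap once. Like a minimum, a union is also unaffected by evidence that returns along a cycle of the network.

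\section{Theoretical Guarantees for Algorithm \ref{algo:union}}
\label{sec:results}
Write $\bar K(\theta,\theta')=\bar K(\bl(\theta),\bl(\theta'))$. For $\theta\ne\theta'$, let $\bar g(\gamma)=\min_vg(\gamma;l_v(\cdot|\theta),l_v(\cdot|\theta'))$, and define
\begin{equation}
\bar C(\theta,\theta')=\max_{0<\alpha<1}-\log\Big[\alpha(1-\alpha)\!\int_0^\infty\!\bar g(\gamma)\gamma^{\alpha-2}d\gamma\Big].
\label{eq:Cbar}
\end{equation}
Let $\bar C=\min_{\theta\ne\theta'}\bar C(\theta,\theta')$. We call a minimizing pair a \textit{hardest pair}. By Lemma \ref{lem:env}, $\bar K(\theta,\theta')$ and $\bar C(\theta,\theta')$ are the relative entropy and the Chernoff information of a single pair of distributions. Both are positive under Assumption \ref{as:id}. The results of this section are proved in Appendix \ref{app:ach}.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:conn} and \ref{as:id} hold, and $f(t)/\log t\to\infty$. The \texttt{Union Rule} has the following properties.
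\begin{itemize}
\item[(i)] \textbf{(Sparsity)} On every sample path and for every $t$, transmissions occur in at most $f(t)$ of the first $t$ steps.
\item[(ii)] \textbf{(Calibration)} The rule is calibrated.
\item[(iii)] \textbf{(Learning Rate)} For every $\PP\in\mathcal P(\theta^\star)$, every agent $i$ and every $\theta\ne\theta^\star$,
\[
\lim_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}=\bar K(\theta^\star,\theta)\quad\PP\text{-a.s.}
\]
In particular, $\mu_{i,t}(\theta^\star)\to1$ almost surely.
\item[(iv)] \textbf{(Error Exponent)} For every agent $i$,
\begin{equation}
\max_\theta\sup_{\PP\in\mathcal P(\theta)}\PP(\hat\theta_{i,t}\ne\theta)\le e^{-\bar Ct+o(t)} .
\label{eq:err}
\end{equation}
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:gain}
For each pair $\theta^\star\ne\theta$,
\[
\max_vK_v(\theta^\star,\theta)\le\bar K(\theta^\star,\theta)\le\sum_vK_v(\theta^\star,\theta).
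\]
The first inequality is an equality if and only if some agent dominates all others on this pair. Here $v$ dominates $i$ if one Markov kernel maps $l_v(\cdot|\theta^\star)$ to $l_i(\cdot|\theta^\star)$ and $l_v(\cdot|\theta)$ to $l_i(\cdot|\theta)$. For every $n$ and $\epsilon>0$, there are likelihoods on binary signals with $\bar K(\theta^\star,\theta)\ge(n-\epsilon)\max_vK_v(\theta^\star,\theta)>0$.
\end{corollary}

$\bullet$ \textbf{On the role of the network:} Neither $\bar K$ nor $\bar C$ depends on the graphs or on $f$. These affect only the transient, which can be long when $f$ grows slowly.

$\bullet$ \textbf{On the knowledge required:} Both limits depend on the likelihoods of all agents. To run the rule, an agent needs only its own likelihoods, the common list of hypotheses, and $f$.

\section{Fundamental Limits}
\label{sec:limits}
We now show that Theorem \ref{thm:main} cannot be improved. Assumption \ref{as:id} is in force throughout. The proofs are in Appendix \ref{app:conv}.

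\subsection{Limits on the Speed of Learning}
\begin{theorem}\label{thm:converse}
Fix an agent $i$ and a pair $\theta^\star\ne\theta$.
\begin{itemize}
\item[(i)] There are laws $\bar\PP\in\mathcal P(\theta^\star)$ and $\bar\QQ\in\mathcal P(\theta)$, both i.i.d.\ over time, for which the following hold even if agent $i$ sees all signals. Every calibrated rule satisfies
\[
\limsup_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}\le\bar K(\theta^\star,\theta)\quad\bar\PP\text{-a.s.}
\]
Every rule, calibrated or not, satisfies
\[
\bar\PP(\hat\theta_{i,t}\ne\theta^\star)+\bar\QQ(\hat\theta_{i,t}\ne\theta)\ge e^{-\bar C(\theta^\star,\theta)t-o(t)}.
\]
\item[(ii)] Let $\PP$ be any law in $\mathcal P(\theta^\star)$. Let $B_t$ be the total number of bits that a calibrated rule sends in the first $t$ steps. If $B_t/t\to0$ in $\PP$-probability, then
\[
\liminf_{t\to\infty}-\frac{\log\mu_{i,t}(\theta)}{t}\le\bar K(\theta^\star,\theta)\quad\PP\text{-a.s.}
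\]
\end{itemize}
\end{theorem}

Part (i) says that unlimited communication does not improve the worst case. Part (ii) says that, with sparse communication, every case is as bad as the worst one. It allows information to be carried by the timing of messages and by silence. The sparsity condition in part (ii) cannot be dropped.

\begin{proposition}\label{prop:dense}
Suppose two agents have identical likelihoods and exchange their signals at every step. There is a calibrated rule whose rate strictly exceeds $\bar K(\theta^\star,\theta)$ for every $\theta\neq\theta^\star$ when the signals are independent.
\end{proposition}

The next result identifies a model for which the rate of the min-rule is optimal. Let $\mathcal P'(\theta)\supseteq\mathcal P(\theta)$ consist of all laws under which each agent's own sequence is i.i.d.\ with distribution $l_i(\cdot|\theta)$. In this class, today's signal at one agent may reveal tomorrow's signal at another. Let $\pi_{v,t}$ be the posterior of agent $v$ given its own signals and a uniform prior.

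\begin{proposition}\label{prop:min}
Replace $\mathcal P$ by $\mathcal P'$ in Definition \ref{def:cal}. The belief $\mu_t(\theta)\propto\min_v\pi_{v,t}(\theta)$ is then calibrated, and it rejects $\theta$ at rate $\max_vK_v(\theta^\star,\theta)$ almost surely under every law in $\mathcal P'(\theta^\star)$. No calibrated rule, even a centralized one, guarantees a larger rate under all of these laws.
\end{proposition}

The three terms in \eqref{eq:chain} are therefore the optimal guaranteed rates for three models: arbitrary dependence between agents, arbitrary dependence within each step, and known independence.

\subsection{Limits on the Sparsity of Communication}
\begin{theorem}\label{thm:budget}
Suppose $l_i(\cdot|\theta_1)=l_i(\cdot|\theta_2)$ for some agent $i$ and some hardest pair $(\theta_1,\theta_2)$. Consider any rule that satisfies \eqref{eq:err} at agent $i$. Suppose that, on every sample path and for every $t$, agent $i$ receives a non-empty message in at most $f(t)$ of the first $t$ steps. Then $f(t)/\log t\to\infty$.
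\end{theorem}

The guarantee in \cite{source} is unaffected by polynomial gaps between messages and deteriorates with geometric gaps. For the error exponent, Theorem \ref{thm:budget} shows that a loss at geometric sparsity is unavoidable, whatever the trigger condition and message size. The theorem concerns budgets that hold on every path. It does not bound the number of messages on a typical path.

\subsection{Optimality at Finite Times}
For two hypotheses, the centralized problem has an exact solution at every time. It is a log-linear pool in which the local log-likelihood ratios are replaced by other local scores. These scores depend on the marginals of all agents.

\begin{proposition}\label{prop:finite}
Let $\Theta=\{\theta_1,\theta_2\}$. There are functions $\phi_v:\mathcal S_v\to\mathbb R$ such that, for every $t$, the belief defined by
\[
\log\frac{\mu_t(\theta_1)}{\mu_t(\theta_2)}=\sum_{\tau\le t}\sum_v\phi_v(s_{v,\tau})
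\]
minimizes $\frac12\sum_\theta\sup_{\PP\in\mathcal P(\theta)}\E_\PP[-\log\mu_t(\theta)]$ among all beliefs based on $s_1,\dots,s_t$.
\end{proposition}

\section{Examples}
Consider two agents with binary signals, and let $\theta^\star=\theta_1$. Agent 1 has a rare but nearly conclusive signal: $l_1(1|\theta_1)=0.1$ and $l_1(1|\theta_2)=10^{-6}$. Agent 2 has an ordinary noisy one: $l_2(1|\theta_1)=0.85$ and $l_2(1|\theta_2)=0.15$. Then $K_1\approx1.06$ and $K_2\approx1.21$. The pair constructed in Lemma \ref{lem:env} is
\[
\bar p=(0.15,\,0.75,\,0.1),\quad \bar q=(0.85,\,0.15-10^{-6},\,10^{-6}),
\]
so $\bar K\approx2.10$. The min-rule attains $1.21$, and known independence would give $2.27$. Most of the difference is thus available without any assumption on the correlation.

Next, take two hypotheses, $n-1$ identical weak agents, and one agent that dominates them. Here $\bar C$ is the Chernoff information of the strong agent. Consider the test that adds all local log-likelihood ratios, which is optimal for independent signals. If the weak agents always see the same signal, that signal is counted $n-1$ times. By Cram\'er's theorem, the exponent of this test tends to the Chernoff information of one weak agent as $n\to\infty$. The \texttt{Union Rule} attains $\bar C$ for every $n$.

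\section{Conclusion}
We determined how fast a network can learn when only marginal likelihoods are known. The optimal calibrated rate is the area of a union of local evidence regions. Sparse one-bit broadcasts attain this rate together with the optimal worst-case error exponent, and our converses show in what sense both the speed and the sparsity are best possible. Our guarantees for the distributed rule are asymptotic and rely on a common clock. It remains open to find the best rate under a favorable joint law when the agents may send a small positive number of bits per step.

\appendices
\section{The Envelope of a Family of Experiments}
\begin{lemma}\label{lem:area}
The function $\kappa(\cdot;p,q)$ is $1$-Lipschitz, satisfies $0\le\kappa(u;p,q)\le\min\{1,e^u\}$, and vanishes for $u\ge\log(1/\min_wq(w))$. Its integral is $D(p\|q)$.
\end{lemma}
\begin{proof}
The functions $\min\{1,e^u\}$ and $g(e^u;p,q)$ both have slopes in $[0,1]$, and $0\le g(\gamma;p,q)\le\min\{1,\gamma\}$. If $\gamma\min_wq(w)\ge1$, both functions equal $1$ at $e^u=\gamma$. For $\lambda\ge0$, direct integration gives
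\begin{multline*}
\int_0^\infty\big[\min\{1,\gamma\}-\min\{\lambda,\gamma\}+(\lambda-1)\mathbf 1_{\{\gamma>1\}}\big]\frac{d\gamma}{\gamma}\\=\lambda\log\lambda-\lambda+1 .
\end{multline*}
Put $\lambda=p(w)/q(w)$, average over $w\sim q$, and substitute $\gamma=e^u$.
\end{proof}

We use Blackwell's theorem for dichotomies \cite{blackwell} in the following form. For two pairs of distributions on finite sets, a Markov kernel mapping $p'$ to $p$ and $q'$ to $q$ exists if and only if $g(\gamma;p',q')\le g(\gamma;p,q)$ for all $\gamma\ge0$.

\begin{lemma}\label{lem:env}
Let $\bp$ and $\bq$ be tuples of distributions on the sets $\mathcal S_v$, with every $q_v$ positive. There are distributions $\bar p$ and $\bar q$ on a set $\{0,\dots,J\}$, with $\bar q$ positive and $\lambda_k=\bar p(k)/\bar q(k)$ increasing in $k$, such that the following hold.
\begin{itemize}
\item[(i)] $g(\cdot;\bar p,\bar q)=\min_vg(\cdot;p_v,q_v)$, and hence $D(\bar p\|\bar q)=\bar K(\bp,\bq)$. If every $p_v$ is positive, so is $\bar p$.
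\item[(ii)] For each $v$, some kernel $T_v$ maps $\bar p$ to $p_v$ and $\bar q$ to $q_v$. Consequently,
\[
\bar P=\sum_k\bar p(k)\prod_vT_v(\cdot|k),\quad\bar Q=\sum_k\bar q(k)\prod_vT_v(\cdot|k)
\]
are couplings of $\bp$ and $\bq$, and $D(\bar P\|\bar Q)\le\bar K(\bp,\bq)$.
\item[(iii)] For each non-decreasing $\psi:\{0,\dots,J\}\to\mathbb R$, there is an additive score $\Phi(s)=\sum_v\phi_v(s_v)$ with the following property. For every coupling $P$ of $\bp$ and every convex $F:\mathbb R\to\mathbb R$,
\[
\E_P\Phi=\E_{\bar p}\psi,\qquad\E_PF(\Phi)\le\E_{\bar p}F(\psi).
\]
The same $\Phi$ has this property with $\bq,\bar q$ in place of $\bp,\bar p$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $g(\gamma;p_v,q_v)=\min_{A\subseteq\mathcal S_v}[1-p_v(A)+\gamma q_v(A)]$. So $\bar g=\min_vg(\cdot;p_v,q_v)$ is a minimum of finitely many affine functions. It vanishes at $0$ and equals $1$ for large $\gamma$. List its affine pieces from left to right. If the first piece has slope less than $1$, put the line $\gamma\mapsto\gamma$ at the front of the list; this line corresponds to $A=\mathcal S_v$ and meets $\bar g$ at $0$.

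Write the listed lines as $1-a_k+\gamma b_k$, for $k=0,\dots,J+1$. Then $(a_0,b_0)=(1,1)$, $(a_{J+1},b_{J+1})=(0,0)$, and $b_k$ is strictly decreasing. Each line comes from an agent $v_k$ and a set $A_k\subseteq\mathcal S_{v_k}$:
\begin{equation}
p_{v_k}(A_k)=a_k,\qquad q_{v_k}(A_k)=b_k .
\label{eq:own}
\end{equation}
Define $\bar p(k)=a_k-a_{k+1}$ and $\bar q(k)=b_k-b_{k+1}$. Their ratio $\lambda_k$ is the point at which lines $k$ and $k+1$ meet. Hence $0\le\lambda_0<\dots<\lambda_J$, and $\bar p,\bar q$ are distributions. On the interval where line $k$ is active,
\[
g(\gamma;\bar p,\bar q)=\sum_{j<k}\bar p(j)+\gamma\sum_{j\ge k}\bar q(j)=1-a_k+\gamma b_k=\bar g(\gamma).
\]
Lemma \ref{lem:area} now gives $D(\bar p\|\bar q)=\bar K(\bp,\bq)$. If every $p_v$ is positive, then $\bar g(\gamma)=\gamma$ near $0$, so $\lambda_0>0$.

(ii) The kernels exist by (i) and Blackwell's theorem. The inequality follows by data processing.

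(iii) Let $I_k=\mathbf 1\{s_{v_k}\in A_k\}$ and $d_k=\psi(k)-\psi(k-1)\ge0$, and set
\[
\Phi=\psi(0)+\sum_{k=1}^Jd_kI_k .
\]
Each term depends on the signal of one agent, so $\Phi$ is additive. Let $Z\sim\bar p$. By \eqref{eq:own}, $\E_PI_k=a_k=\Pr(Z\ge k)$, and so $\E_P\Phi=\E\psi(Z)$. For $c\in[\psi(j-1),\psi(j)]$ we have, pointwise,
\[
(\Phi-c)_+\le(\psi(j)-c)I_j+\sum_{k>j}d_kI_k .
\]
If each $I_k$ is replaced by $\mathbf 1\{Z\ge k\}$, the right side becomes $(\psi(Z)-c)_+$ and keeps its expectation. Therefore $\E_P(\Phi-c)_+\le\E(\psi(Z)-c)_+$. Both $\Phi$ and $\psi(Z)$ lie in $[\psi(0),\psi(J)]$. On this interval, $F$ is an affine function plus a non-negative mixture of the functions $(x-c)_+$. This proves the claim. For couplings of $\bq$, use $b_k$ in place of $a_k$.
\end{proof}

We call $(\bar p,\bar q)$ the \textit{envelope} of $(\bp,\bq)$. For $0<\alpha<1$ we have $\lambda^\alpha=\alpha(1-\alpha)\int_0^\infty\min\{\lambda,\gamma\}\gamma^{\alpha-2}d\gamma$. Averaging over $\bar q$ shows that, for the envelope of $(\bl(\theta),\bl(\theta'))$, the bracket in \eqref{eq:Cbar} equals
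\begin{equation}
\beta_\alpha=\sum_k\bar p(k)^\alpha\bar q(k)^{1-\alpha}.
\label{eq:beta}
\end{equation}
Thus $\bar C(\theta,\theta')$ is the Chernoff information of the envelope.

\section{Proofs for Section \ref{sec:results}}
\label{app:ach}
\begin{lemma}\label{lem:types}
Let $N=\sum_v|\mathcal S_v|$.
\begin{itemize}
\item[(i)] For all $\PP\in\mathcal P(\theta)$ and $\tau\ge1$, we have $\E_\PP e^{\tau\Psi_\tau(\theta)}\le(\tau+1)^N$.
\item[(ii)] For every tuple $\bp$ and all $\theta\ne\theta'$,
\[
\max\{\bar K(\bp,\bl(\theta)),\bar K(\bp,\bl(\theta'))\}\ge\bar C(\theta,\theta').
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Fix a possible value $\bp$ of $\hat\bp_\tau$, and let $\epsilon>0$. Apply Lemma \ref{lem:env}(iii) to $(\bp,\bl(\theta))$ with $\psi(k)=\log\max\{\lambda_k,\epsilon\}$. By \eqref{eq:adm}, the conditional law of $s_t$ given the past is a coupling of $\bl(\theta)$. Hence
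\[
\E_\PP[e^{\Phi(s_t)}\mid s_1,\dots,s_{t-1}]\le\E_{\bar q}e^\psi\le1+\epsilon,
\]
and $\E_\PP\exp\sum_{t\le\tau}\Phi(s_t)\le(1+\epsilon)^\tau$. On the event $\{\hat\bp_\tau=\bp\}$, the joint empirical distribution of $s_1,\dots,s_\tau$ is a coupling of $\bp$. On this event, therefore,
\[
\frac1\tau\sum_{t\le\tau}\Phi(s_t)=\E_{\bar p}\psi\ge D(\bar p\|\bar q)=\bar K(\bp,\bl(\theta)).
\]
Using Markov's inequality and letting $\epsilon\to0$, we obtain
\[
\PP(\hat\bp_\tau=\bp)\le e^{-\tau\bar K(\bp,\bl(\theta))}.
\]
There are at most $(\tau+1)^N$ possible values of $\bp$, which proves (i).

(ii) Let $\Phi$ be the score for $(\bl(\theta),\bl(\theta'))$ with $\psi(k)=\log\lambda_k$. Since $\Phi$ is additive, it has the same mean $x$ under all couplings of $\bp$. By Lemma \ref{lem:env}(ii), there are couplings $P$ of $\bp$ and $Q$ of $\bl(\theta)$ with $D(P\|Q)\le\bar K(\bp,\bl(\theta))$. We apply the variational inequality $D(P\|Q)\ge\E_Ph-\log\E_Qe^h$ with $h=-(1-\alpha)\Phi$. Lemma \ref{lem:env}(iii) and \eqref{eq:beta} give $\E_Qe^h\le\beta_\alpha$, so
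\[
\bar K(\bp,\bl(\theta))\ge-(1-\alpha)x-\log\beta_\alpha .
\]
The same argument for $\theta'$, with $h=\alpha\Phi$, gives
\[
\bar K(\bp,\bl(\theta'))\ge\alpha x-\log\beta_\alpha .
\]
Average these inequalities with weights $\alpha$ and $1-\alpha$. The terms in $x$ cancel, and maximizing over $\alpha$ proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
An epoch of resolution $r$ has at most $2mr^7$ active steps. If $t$ lies in epoch $j$, then $j+1\le1+\log_2t$. By \eqref{eq:res}, each of the epochs $0,\dots,j$ has at most $f(t)/(1+\log_2t)$ active steps. This proves (i).

Let $l_{\min}$ be the smallest entry of any likelihood. Consider a stage with $r\ge\max\{d,\log(1/l_{\min})\}$, and put
\[
H(u)=\max_v\kappa(u;\hat p_{v,\tau},l_v(\cdot|\theta)).
\]
By Assumption \ref{as:conn}, a grid point ends up marked at agent $i$ if and only if it lies in $\bigcup_vU_{v,\tau}(\theta)$. Thus
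\[
\hat\Psi_i(\theta)=r^{-4}\sum_{-r^3<a\le r^3}\lfloor r^2H(a/r^2)\rfloor .
\]
Removing the floors changes this by at most $2/r$. By Lemma \ref{lem:area}, $H$ is $1$-Lipschitz, so the resulting Riemann sum is within $2/r$ of $\int_{-r}^rH$. The integral of $H$ outside $[-r,r]$ is at most $e^{-r}\le1/r$. Hence
\begin{equation}
|\hat\Psi_i(\theta)-\Psi_\tau(\theta)|\le5/r .
\label{eq:approx}
\end{equation}
Now let $\tau$ and $r$ refer to the last stage completed by time $t$. They are deterministic functions of $t$, with $r\to\infty$ and $\tau/t\to1$. So \eqref{eq:approx} applies for all large $t$.

Since $\hat\Psi_i\ge0$, equation \eqref{eq:belief} gives $1/\mu_{i,t}(\theta)\le me^{\tau\hat\Psi_i(\theta)}$. By \eqref{eq:approx} and Lemma \ref{lem:types}(i), for $\PP\in\mathcal P(\theta)$,
\[
\E_\PP[1/\mu_{i,t}(\theta)]\le m(\tau+1)^Ne^{5\tau/r}=e^{o(t)} .
\]
This proves (ii).

Under $\PP\in\mathcal P(\theta^\star)$, each agent's own signals are i.i.d., so $\hat\bp_\tau\to\bl(\theta^\star)$ almost surely. By Lemma \ref{lem:area} and dominated convergence, $\bar K(\bp,\bl(\theta))$ is continuous in $\bp$. Therefore $\hat\Psi_i(\theta)\to\bar K(\theta^\star,\theta)$, and in particular $\hat\Psi_i(\theta^\star)\to0$. The denominator of \eqref{eq:belief} lies between $e^{-\tau\hat\Psi_i(\theta^\star)}$ and $m$, so its logarithm is $o(t)$. This gives the limit in (iii). Consistency follows because $\bar K(\theta^\star,\theta)\ge\max_vK_v(\theta^\star,\theta)>0$.

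Finally, suppose $\hat\theta_{i,t}=\theta'\ne\theta$. Then $\hat\Psi_i(\theta')\le\hat\Psi_i(\theta)$, and so $\Psi_\tau(\theta')\le\Psi_\tau(\theta)+10/r$. By Lemma \ref{lem:types}(ii), this forces $\Psi_\tau(\theta)\ge\bar C-10/r$. By Lemma \ref{lem:types}(i), the latter event has probability at most $(\tau+1)^Ne^{-\tau(\bar C-10/r)}$ under every law in $\mathcal P(\theta)$. This proves (iv).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gain}]
Write $\kappa_v(u)=\kappa(u;l_v(\cdot|\theta^\star),l_v(\cdot|\theta))$. The inequalities follow from Lemma \ref{lem:area} and $\kappa_v\ge0$. By continuity, $\bar K=K_v$ if and only if $\kappa_v\ge\kappa_i$ everywhere, for all $i$. By Blackwell's theorem, this is the stated domination.

For the last claim, let $M>2$, $L_0=0$, and $L_v=M^v$ for $v\geq1$. Set $l_v(1|\theta^\star)=1/L_v$ and $l_v(1|\theta)=e^{-L_v}/L_v$. The signal $1$ contributes exactly $1$ to $K_v$, and the signal $0$ contributes a negative amount. So $0<K_v\le1$. For $0\le u\le L_v$ we have $\kappa_v(u)\ge(1-e^{u-L_v})/L_v$. Integrating $\kappa_v$ over $[L_{v-1},L_v]$ and summing gives
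\[
\bar K\ge\sum_v\frac{L_v-L_{v-1}-1}{L_v}\ge n(1-2/M).
\]
Taking $M$ large completes the proof.
\end{proof}

\section{Proofs for Section \ref{sec:limits}}
\label{app:conv}
Given a pair of hypotheses, let $(\bar p,\bar q)$ be the envelope of their likelihoods, and let $L(k)=\log\lambda_k$. Let $\bar\PP$ and $\bar\QQ$ be the i.i.d.\ repetitions of $\bar P$ and $\bar Q$. We generate them by drawing $Z_1,Z_2,\dots$ i.i.d.\ from $\bar p$ or $\bar q$, respectively, and then drawing each $s_{v,t}$ from $T_v(\cdot|Z_t)$. On the space that includes the variables $Z_t$, the log-likelihood ratio of $\bar\PP$ to $\bar\QQ$ up to time $t$ is $\Lambda_t=\sum_{\tau\le t}L(Z_\tau)$.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Write $\bar K=\bar K(\theta^\star,\theta)$.

(i) Let $R=\bar K+2\epsilon$. A change of measure and \eqref{eq:markov} give
\[
\bar\PP\big(\mu_{i,t}(\theta)\le e^{-Rt},\ \Lambda_t\le(\bar K+\epsilon)t\big)\le e^{-\epsilon t+o(t)} .
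\]
The right side is summable, and $\Lambda_t/t\to\bar K$ almost surely under $\bar\PP$. The first claim follows from the Borel--Cantelli lemma and $\epsilon\to0$.

Any decision based on the signals is a randomized test between $\bar p$ and $\bar q$ based on $Z_1,\dots,Z_t$. By Chernoff's theorem \cite{cover}, the least sum of the two error probabilities of such a test has exponent equal to the Chernoff information of $(\bar p,\bar q)$. This is $\bar C(\theta^\star,\theta)$.

(ii) Suppose that the limit inferior exceeds some $R>\bar K$ with positive probability. Then there are $\delta>0$ and integers $b_t=o(t)$ such that the event
\[
E_t=\{\mu_{i,t}(\theta)\le e^{-Rt},\ B_t\le b_t\}
\]
has $\PP(E_t)\ge2\delta$ for all large $t$. Call a seed $\xi$ good if $\PP(E_t\mid\xi)\ge\delta$. Good seeds have total probability at least $\delta$. All $o(\cdot)$ terms below are uniform over good seeds.

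\textbf{Step 1: a product set.} A transcript lists the string sent on each edge at each step up to $t$. There are at most $n^2t$ such slots. The number of transcripts with at most $b_t$ bits is therefore at most $\binom{n^2t+b_t}{b_t}2^{b_t}=e^{o(t)}$.

Fix a good seed. Some such transcript occurs together with $E_t$ with conditional probability at least $e^{-c_t}$, where $c_t=o(t)$. A transcript occurs if and only if every agent, when given the incoming messages listed in it, sends the outgoing messages listed in it. This is a separate condition on each agent's signals. Given the transcript, $\mu_{i,t}$ depends only on the signals of agent $i$. The joint event is thus a product set $W=\prod_vW_v$, with $W_v\subseteq\mathcal S_v^t$. Each $W_v$ has probability at least $e^{-c_t}$ under $t$ independent draws from $l_v(\cdot|\theta^\star)$.

\textbf{Step 2: changing the coupling.} Let $\Delta_v$ be the Hamming distance from agent $v$'s signal sequence to $W_v$. Its law is the same under $\PP$ and $\bar\PP$. McDiarmid's inequality \cite{mcdiarmid} bounds the probability of a deviation of $\Delta_v$ from its mean by $x$, in either given direction, by $e^{-2x^2/t}$. Since $\Delta_v=0$ with probability at least $e^{-c_t}$, we get $\E\Delta_v\le\sqrt{tc_t/2}$.

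Put $h_t=n(\sqrt{tc_t/2}+t^{3/4})=o(t)$. Let $W'$ be the set of sequences $(s_1,\dots,s_t)$ that differ from some element of $W$ in at most $h_t$ steps. A union bound over the agents gives $\bar\PP(W')\ge1-ne^{-2\sqrt t}$.

\textbf{Step 3: changing the hypothesis.} For $0<\epsilon<1$, let
\[
Q=(1-\epsilon)\bar Q+\epsilon\prod_vl_v(\cdot|\theta),
\]
and let $\QQ\in\mathcal P(\theta)$ be its i.i.d.\ repetition. Then $Q$ is positive, and $D(\bar P\|Q)\le K_\epsilon$, where $K_\epsilon=\bar K-\log(1-\epsilon)$. Data processing gives
\[
\bar\PP(W')\log\frac1{\QQ(W')}\le tK_\epsilon+\log2 ,
\]
so $\QQ(W')\ge e^{-K_\epsilon t-o(t)}$.

Each element of $W$ is within $h_t$ steps of only $e^{o(t)}$ sequences. Changing $h_t$ steps multiplies a $\QQ$-probability by at most $(\min Q)^{-h_t}=e^{o(t)}$. Hence $\QQ(W)\ge e^{-K_\epsilon t-o(t)}$ as well. Averaging over good seeds yields
\[
\QQ(\mu_{i,t}(\theta)\le e^{-Rt})\ge\delta e^{-K_\epsilon t-o(t)} .
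\]
For small $\epsilon$ we have $K_\epsilon<R$, which contradicts \eqref{eq:markov}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dense}]
Let $l$ be the common likelihood and $K$ the common relative entropy, so that $\bar K=K$. Define
\[
M_t(\theta)=\frac1m\sum_{\theta'}\prod_{\tau\le t}\frac12\Big[\frac{l(s_{1,\tau}|\theta')}{l(s_{1,\tau}|\theta)}+\frac{l(s_{2,\tau}|\theta')}{l(s_{2,\tau}|\theta)}\Big],
\]
and let $\mu_t(\theta)\propto1/M_t(\theta)$. Under every law in $\mathcal P(\theta)$, $M_t(\theta)$ is a non-negative martingale with mean $1$. The term $\theta'=\theta$ shows that $M_t(\theta)\ge1/m$ for every $\theta$. So $1/\mu_t(\theta)\le m^2M_t(\theta)$, and the rule is calibrated.

Now let the signals be independent under $\theta^\star$, and put $X_v=l(s_{v,1}|\theta^\star)/l(s_{v,1}|\theta)$. We have $\mu_t(\theta)\le M_t(\theta^\star)/M_t(\theta)$, and $M_t(\theta^\star)$ is almost surely bounded. The term $\theta'=\theta^\star$ of $M_t(\theta)$ then shows that the rate is at least $\E\log[(X_1+X_2)/2]$. Since $X_1$ and $X_2$ are independent and non-constant, strict concavity shows that this exceeds $\E\log X_1=K(\theta^\star,\theta)$.
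\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:min}]
Under a law in $\mathcal P'(\theta)$, the process $1/\pi_{v,t}(\theta)$ is a martingale with mean $m$ in agent $v$'s own filtration. The normalizing constant of $\mu_t$ is at most $1$, so $\E[1/\mu_t(\theta)]\le nm$. Under $\theta^\star$, the martingales $1/\pi_{v,t}(\theta^\star)$ are almost surely bounded, so the normalizing constant stays bounded away from $0$. The law of large numbers gives $-\frac1t\log\pi_{v,t}(\theta)\to K_v(\theta^\star,\theta)$. The rate is therefore $K_{\max}=\max_vK_v(\theta^\star,\theta)$.

For the converse, treat a block of $b$ signals of one agent as a single signal. Let $\bar K_b$ be the area \eqref{eq:Kbar} for these blocks. Lemma \ref{lem:env}(ii) gives laws in $\mathcal P'(\theta^\star)$ and $\mathcal P'(\theta)$ that are i.i.d.\ from block to block. The proof of Theorem \ref{thm:converse}(i), along multiples of $b$, bounds the rate under the first law by $\bar K_b/b$.

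Let $Y_v$ be the log-likelihood ratio of agent $v$'s block under $\theta^\star$. It has mean $bK_v$ and variance $O(b)$. The block curve $\kappa_v(u)$ is at most $e^u$ for $u\le0$, and at most $\Pr(Y_v>u)$ for $u\ge0$. Hence
\[
\bar K_b\le1+bK_{\max}+\sum_v\E(Y_v-bK_{\max})_+=bK_{\max}+O(\sqrt b).
\]
Letting $b\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:budget}]
We construct a law that forces a message in all but finitely many intervals of an arbitrary geometric partition of time. Use the envelope of the pair $(\theta_1,\theta_2)$, and choose $T_i(\cdot|k)=l_i(\cdot|\theta_1)$ for all $k$. Then agent $i$'s signals are independent of all other randomness under both $\bar\PP$ and $\bar\QQ$. Let $\mathcal F_t$ be generated by the seed, agent $i$'s \textit{entire} signal sequence, and $(Z_\tau,s_\tau)_{\tau\le t}$.

\textbf{Step 1: tilted distributions.} The distributions $\bar p$ and $\bar q$ are positive and distinct, so $\beta_\alpha$ has its minimum $e^{-\bar C}$ at some $\alpha\in(0,1)$. Let $\nu=e^{\bar C}\bar p^\alpha\bar q^{1-\alpha}$. The first-order condition gives $\E_\nu L=0$. Put $V=\E_\nu L^2>0$. For $|y|\le y_0=V/(2\max|L|)$, define
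\[
\nu_y=\nu\,(1+yL/V).
\]
This is a distribution with $\nu_y\ge\nu/2$ and $\E_{\nu_y}L=y$. Bounding relative entropy by the $\chi^2$-divergence gives $D(\nu_y\|\nu)\le y^2/V$. Since $\log(\nu/\bar p)=\bar C-(1-\alpha)L$ and $\log(\nu/\bar q)=\bar C+\alpha L$,
\begin{equation}
\begin{aligned}
D(\nu_y\|\bar p)&\le\bar C-(1-\alpha)y+y^2/V,\\
D(\nu_y\|\bar q)&\le\bar C+\alpha y+y^2/V .
\end{aligned}
\label{eq:tilt}
\end{equation}

\textbf{Step 2: the forcing law.} Fix $\rho>1$. Let $t_k=\lceil\rho^k\rceil$ for $k\ge k_0$, where $k_0$ is large enough for this sequence to be strictly increasing. Put
\[
A=\sup_{k\geq k_0}\frac{t_{k+1}+t_k}{t_{k+1}-t_k}<\infty,\qquad a=\min\{\alpha,1-\alpha\}.
\]
Choose $\delta>0$ with $A\delta\le y_0$ and $A^2\delta/V\le a/2$. Let $\eta=a\delta/6$.

Define a law $\mathbb M$ as follows. The seed, agent $i$'s signals, and the kernels $T_v$ are as under $\bar\PP$. Up to time $t_{k_0}$, draw the $Z_\tau$ from $\nu$, and set $e_{k_0}=0$. At time $t_k$, let $D_k$ be the decision that agent $i$ would make at time $t_{k+1}$ if it received no message in $(t_k,t_{k+1}]$. This decision is $\mathcal F_{t_k}$-measurable. Set $e_{k+1}=-1$ if $D_k=\theta_1$, and $e_{k+1}=1$ otherwise. In $(t_k,t_{k+1}]$, draw the $Z_\tau$ independently from $\nu_{y_k}$, where
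\[
y_k=\delta\,\frac{e_{k+1}t_{k+1}-e_kt_k}{t_{k+1}-t_k}.
\]
Then $|y_k|\le A\delta$. The conditional means of $L(Z_\tau)$, summed over $\tau\le t_{k+1}$, telescope to $\delta e_{k+1}t_{k+1}$.

\textbf{Step 3: silence is unlikely.} Put $t=t_{k+1}$. Let $G_1$ and $G_2$ be the log-likelihood ratios on $\mathcal F_t$ of $\mathbb M$ with respect to $\bar\PP$ and $\bar\QQ$. Each is a sum of $t$ uniformly bounded terms, whose conditional means are bounded in \eqref{eq:tilt}. If $e_{k+1}=1$, the conditional means for $G_1$ sum to at most
\[
t\,(\bar C-a\delta+A^2\delta^2/V)\le t\,(\bar C-3\eta).
\]
If $e_{k+1}=-1$, the same bound holds for $G_2$. By Azuma's inequality, there is $c>0$ such that, outside an event of $\mathbb M$-probability $2e^{-ct}$, neither $G_1$ nor $G_2$ exceeds the sum of its conditional means by more than $\eta t$.

Let $N_k$ be the event that agent $i$ receives no message in $(t_k,t_{k+1}]$. On $N_k$ we have $\hat\theta_{i,t}=D_k$. This differs from $\theta_1$ if $e_{k+1}=1$, and from $\theta_2$ if $e_{k+1}=-1$. Changing measure separately in the two cases gives
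\begin{multline*}
\mathbb M(N_k)\le2e^{-ct}\\+e^{(\bar C-2\eta)t}\big[\bar\PP(\hat\theta_{i,t}\ne\theta_1)+\bar\QQ(\hat\theta_{i,t}\ne\theta_2)\big].
\end{multline*}
By \eqref{eq:err}, these bounds are summable in $k$. So, $\mathbb M$-almost surely, agent $i$ receives a message in all but finitely many of the intervals. The budget holds on every sample path, and hence
\[
\liminf_{t\to\infty}f(t)/\log t\ge1/\log\rho .
\]
Since $\rho>1$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
Let $\Phi=\sum_v\phi_v$ be the score of Lemma \ref{lem:env}(iii) for $(\bl(\theta_1),\bl(\theta_2))$ with $\psi=L$. Put $S_t=\sum_{\tau\le t}\Phi(s_\tau)$. Given a convex function $F$, define $F_t=F$ and
\[
F_{\tau-1}(x)=\E_{\bar p}F_\tau(x+L).
\]
All of these functions are convex. For $\PP\in\mathcal P(\theta_1)$, conditioning on the past and applying Lemma \ref{lem:env}(iii) gives $\E_\PP F_\tau(S_\tau)\le\E_\PP F_{\tau-1}(S_{\tau-1})$. Hence
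\[
\E_\PP F(S_t)\le F_0(0)=\E_{\bar\PP}F(\Lambda_t).
\]
The same holds for laws in $\mathcal P(\theta_2)$, with $\bar\QQ$ in place of $\bar\PP$.

The loss of the proposed belief is $\log(1+e^{-S_t})$ under $\theta_1$ and $\log(1+e^{S_t})$ under $\theta_2$. Both are convex in $S_t$. Its worst-case average loss is therefore at most the average loss, under $\bar\PP$ and $\bar\QQ$, of the belief with log-odds $\Lambda_t$. That belief is the posterior given $(Z_\tau,s_\tau)_{\tau\le t}$ for a uniform prior. Under these two laws, no belief based on the signals has a smaller average logarithmic loss. This proves the claim.
\end{proof}

\end{document}
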